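# How Narrow Must the Spike Be? Sharp Coverage Thresholds for the Spike-and-Slab Group Lasso in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credible intervals for the nonzero coefficients of a high-dimensional generalized linear model (GLM) under the spike-and-slab group lasso prior. Together, the null coefficients add to the linear predictor a random effect of variance $v_n\asymp G/\lambda_0^2$, where $G$ is the number of groups and $\lambda_0$ is the spike parameter. For Gaussian designs, fixed signals and small $v_n=o(\sqrt G/n)$, we prove a Bernstein–von Mises theorem centered at the maximum likelihood estimator of the resulting mixed model. The intervals have nominal coverage if and only if $v_n=o(n^{-1/2})$ in logistic regression, $v_n=o(n^{-1/4})$ in negative binomial regression, $v_n=o(n^{-1/6})$ in Poisson regression, and $v_n=o(1)$ in Gaussian regression. Beyond the first three thresholds, the posterior inflates the nonzero coefficients and coverage tends to zero. This can happen while it selects the true model and contracts at the minimax rate.

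*Keywords and phrases:* Bernstein–von Mises theorem, credible interval, generalized linear model, noncollapsibility, spike-and-slab group lasso.

## 1 Introduction

### 1.1 Motivation

Consider independent observations $(\mathbf x_i,y_i)$, $i=1,\dots,n$, where $y_i$ has the exponential family density
$$
f(y_i\mid\eta_i)=\exp\{y_i\,\xi(\eta_i)-b(\xi(\eta_i))+c_0(y_i)\}.\tag{1.1}
$$
The link determines the increasing function $\xi$, which is the identity for the canonical link. The $p$ covariates form $G$ groups of sizes $m_1,\dots,m_G$, and
$$
\eta_i=\alpha+\sum_{g=1}^G\mathbf x_{ig}^\top\boldsymbol\beta_g .\tag{1.2}
$$

The spike-and-slab group lasso (SSGL) of Bai et al. (2022), which extends the prior of Ročková and George (2018), draws each $\boldsymbol\beta_g$ from a diffuse slab or from a continuous spike of width $1/\lambda_0$. For GLMs with $s_0$ nonzero groups, Bai (2020) obtained the minimax rate $(s_0\log G/n)^{1/2}$ for both a local maximum *a posteriori* (MAP) estimator and the full posterior. That theory takes $\lambda_0\asymp G^c$ with $c>2$. The accompanying simulations use a much smaller, cross-validated $\lambda_0$ and report the coverage of credible intervals for the nonzero coefficients. No coverage theory is given.

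We ask how large $\lambda_0$ must be for these intervals to be valid, and whether the answer depends on the type of response. The difficulty is that a continuous spike does not remove the null groups. Their sum perturbs every $\eta_i$ by an amount with variance $v_n\asymp G/\lambda_0^2$. In a linear model this only adds noise. In a nonlinear model the nonzero coefficients must move to compensate for it.

The four models treated by Bai (2020) give four different answers, shown in Table 1.

**Table 1.** Results under the assumptions of Section 3. The constant $c_\star>0$ depends on the model and the true parameter.

| Regression model | Leading relative bias of the nonzero coefficients | Nominal coverage if and only if |
|---|---|---|
| Logistic | $c_\star v_n$ | $\lambda_0\gg \sqrt G\,n^{1/4}$ |
| Negative binomial, log link | $c_\star v_n^2$ | $\lambda_0\gg \sqrt G\,n^{1/8}$ |
| Poisson, log link | $c_\star v_n^3$ | $\lambda_0\gg \sqrt G\,n^{1/12}$ |
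| Gaussian | $0$ | $\lambda_0\gg \sqrt G$ |

### 1.2 Related work and our contributions

For *point-mass* spikes, oracle Bernstein–von Mises (BvM) theorems are due to Castillo et al. (2015) in linear regression, and to Tang and Martin (2024) and Li and Lu (2026) in GLMs. There $v_n=0$, so our question does not arise.

For *continuous* shrinkage priors, the closest result is the BvM theorem of Song and Liang (2023) for linear regression. It confines nearly all the prior mass of each coefficient to an interval of length $o\{p^{-1}(ns_0\log p)^{-1/2}\}$. For a Laplace spike this requires $\lambda_0\gg p\sqrt n$. The null coefficients can then be deleted from the likelihood, which is impossible near the thresholds in Table 1. These papers allow fixed designs and growing $s_0$. We work in a narrower setting and obtain necessary and sufficient conditions.

The effect of a random intercept on regression slopes is a classical subject, known as noncollapsibility (Gail et al., 1984; Zeger et al., 1988; Neuhaus and Jewell, 1993). That literature shows that identity and log links preserve the slopes of the marginal *mean*. A posterior follows the *likelihood*, however, and a misspecified mixed-model likelihood has its own bias (Heagerty and Kurland, 2001). This is why the three collapsible models in Table 1 behave differently. Inflated logistic coefficients (Sur and Candès, 2019) and nonclassical posterior marginals (Sáenz and Sur, 2026) also occur when $p$ is proportional to $n$. Those results do not concern sparse models with $p\gg n$.

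Our contributions are the following.

1. We prove a BvM theorem for the SSGL in GLMs that remains valid when the spike is not negligible in the likelihood. It covers canonical and non-canonical links.
2. We compute the bias of the limiting normal distribution. The first-order term is classical. We are not aware of earlier derivations of the second- and third-order terms, which govern the two count models.
3. We derive the thresholds in Table 1 and the limiting coverage at each threshold. We also determine when contraction at the minimax rate implies nominal coverage.

Section 2 describes the prior and the mixed model it induces. Section 3 gives the BvM theorem, and Section 4 gives the bias and coverage results. Proofs are in the Appendix.

### 1.3 Notation and preliminaries

We write $a_n\gg b_n$ if $b_n/a_n\to0$, and $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\varepsilon$ is an independent standard normal variable with distribution function $\Phi$.

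Let $\ell=\log f$, let $\mu(\eta)$ be the mean, and let $V(\mu)$ be the variance function. Primes denote derivatives in $\eta$, except on $V$, where they denote derivatives in $\mu$. The Fisher information for $\eta$ is $I=\xi'\mu'=\xi'^2V$.

The *four standard models* are those in Table 1, with a known negative binomial size $r>0$ and unit Gaussian variance.

The true parameter is $(\alpha_0,\boldsymbol\beta_0)$, and $\mathbb P_0,\mathbb E_0$ refer to the joint law of the design and responses. Let $S_0$ be the set of nonzero groups, and put
$$
\boldsymbol\zeta=(\alpha,\boldsymbol\beta_{S_0})\in\mathbb R^d,\qquad \mathbf z_i=(1,\mathbf x_{iS_0}),\qquad \eta_0=\mathbf z^\top\boldsymbol\zeta_0,\qquad \mathbf J_0=\mathbb E_0[I(\eta_0)\mathbf z\mathbf z^\top].
$$
The posterior $\Pi(\cdot\mid\mathbf Y)$ is also conditional on the design.

## 2 Prior specification and the induced mixed model

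### 2.1 Spike-and-slab group lasso

Let $\Psi(\mathbf u\mid\lambda)\propto\lambda^m e^{-\lambda\|\mathbf u\|}$ be the multivariate Laplace density on $\mathbb R^m$. It is the density of $\lambda^{-1}\sqrt\tau$ times a standard normal vector, where $\tau\sim\chi^2_{m+1}$ is independent of that vector.

Given $\theta$, each group joins the slab set $\gamma$ independently with probability $\theta$. Given $\gamma$, the parameters are independent, with
$$
\alpha\sim\Psi(\cdot\mid\lambda_1),\qquad
\boldsymbol\beta_g\sim\Psi(\cdot\mid\lambda_1)\ \ (g\in\gamma),\qquad
\boldsymbol\beta_g\sim\Psi(\cdot\mid\lambda_{0g})\ \ (g\notin\gamma).\tag{2.1}
$$
If $\mathbf x_i$ is centered with covariance $\boldsymbol\Sigma$ and every group is drawn from the spike, then $\mathbf x_i^\top\boldsymbol\beta$ has variance
$$
v_n=\sum_{g=1}^G\frac{(m_g+1)\operatorname{tr}(\boldsymbol\Sigma_{gg})}{\lambda_{0g}^2}.\tag{2.2}
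$$

### 2.2 The induced mixed model

Adding an independent $\mathcal N(0,q)$ effect to each linear predictor gives the density and log-likelihood
$$
f_q(y\mid\eta)=\mathbb E f(y\mid\eta+\sqrt q\,\varepsilon),\qquad
\bar\ell_n(\boldsymbol\phi,q)=\sum_{i=1}^n\log f_q(y_i\mid\mathbf z_i^\top\boldsymbol\phi).\tag{2.3}
$$
Let $P_{\boldsymbol\phi,q}$ be the corresponding law of $(\mathbf z,y)$, and let $M=n^{-1}\mathbb E_0\bar\ell_n$. The data follow $P_{\boldsymbol\zeta_0,0}$, so the mixed model with a prescribed $q>0$ is misspecified.

Let $\widehat{\boldsymbol\zeta}(q)$ and $\boldsymbol\zeta^\star(q)=(\alpha^\star(q),\boldsymbol\beta^\star(q))$ maximize $\bar\ell_n(\cdot,q)$ and $M(\cdot,q)$, respectively, over a small fixed ball around $\boldsymbol\zeta_0$. The ball is specified in Appendix A. Set
$$
\mathbf J(q)=-\nabla^2_{\boldsymbol\phi}M(\boldsymbol\zeta^\star(q),q).
$$
Then $\widehat{\boldsymbol\zeta}(0)$ is the oracle maximum likelihood estimator, $\boldsymbol\zeta^\star(0)=\boldsymbol\zeta_0$, and $\mathbf J(0)=\mathbf J_0$.

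## 3 Characterization of the marginal posterior

### 3.1 A Bernstein–von Mises theorem with a displaced center

We assume the following for a fixed constant $K\ge1$.

- **(A1)** $G\gg n$, $\log G=o(n)$, and $\max_g m_g\le K$. The nonempty set $S_0$ and the vector $\boldsymbol\zeta_0$ do not depend on $n$.
- **(A2)** The $\mathbf x_i$ are independent $\mathcal N_p(\mathbf 0,\boldsymbol\Sigma)$ vectors. The eigenvalues of $\boldsymbol\Sigma$ lie in $[1/K,K]$, and $\boldsymbol\Sigma_{S_0S_0}$ does not depend on $n$.
- **(A3)** $\lambda_0/K\le\lambda_{0g}\le K\lambda_0$ and $G^{-K}\le\lambda_1\le K$. Either $\theta$ is deterministic with $G^{-K}\le\theta\le K/G$, or $\theta\sim\mathrm{Beta}(1,G^\nu)$ for a fixed $\nu\ge1$.
- **(A4)** $v_n\le\bar v$ and $nv_n=o(\sqrt G)$. Here $\bar v>0$ is a sufficiently small constant that depends only on $K$, the model, $\boldsymbol\zeta_0$ and $\boldsymbol\Sigma_{S_0S_0}$.

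Assumption (A2) permits correlation within and between groups, with no irrepresentability condition. Assumption (A3) contains the theoretical calibration of Bai (2020). It also contains that paper's practical choices $\lambda_1=1$, $\theta\sim\mathrm{Beta}(1,G)$ and $\lambda_{0g}=\lambda_0\sqrt{m_g}$.

Under (A1)–(A3), $v_n\asymp G/\lambda_0^2$. If $G\gg n^2$, the second part of (A4) is automatic, so every $\lambda_0\ge C\sqrt G$ is covered.

We also need two conditions on the response distribution.

- **(B1)** The function $\xi$ maps $\mathbb R$ smoothly into the interior of the natural parameter space, with $\xi'>0$. Also $f\le1$, $y$ has all moments under $\mathbb P_0$, and
$$
|\ell(y,\eta)|\le C(1+y^2)e^{C|\eta|},\qquad |\partial_\eta^j\ell|\le C_j(1+|y|+|\ell|)\quad(j\ge1).
$$
- **(B2)** The Fisher information of $P_{\boldsymbol\phi,q}$ at $(\boldsymbol\zeta_0,0)$ is nonsingular. If $P_{\boldsymbol\phi_j,q_j}\to P_{\boldsymbol\zeta_0,0}$ weakly, then $(\boldsymbol\phi_j,q_j)\to(\boldsymbol\zeta_0,0)$.

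**Lemma 1.** *Under (A1)–(A2), the four standard models satisfy (B1)–(B2).*

*Proof.* Appendix A.

**Theorem 1 (limiting shape of the SSGL posterior).** *Assume (A1)–(A4) and (B1)–(B2). Then, in $\mathbb P_0$-probability,*
$$
\Pi\Big(\gamma=S_0,\ \frac{v_n}{2K}\le\|\boldsymbol\beta_{S_0^c}\|^2\le2Kv_n\ \Big|\ \mathbf Y\Big)\to1,\tag{3.1}
$$
$$
\Big\|\Pi(\boldsymbol\zeta\in\cdot\mid\mathbf Y)-\mathcal N_d\big(\widehat{\boldsymbol\zeta}(v_n),\{n\mathbf J(v_n)\}^{-1}\big)\Big\|_{\rm TV}\to0.\tag{3.2}
$$
*Moreover, $\widehat{\boldsymbol\zeta}(v_n)=\boldsymbol\zeta^\star(v_n)+O_p(n^{-1/2})$. If $v_n\to0$, then*
$$
\widehat{\boldsymbol\zeta}(v_n)=\widehat{\boldsymbol\zeta}(0)+\{\boldsymbol\zeta^\star(v_n)-\boldsymbol\zeta_0\}+o_p(n^{-1/2}).\tag{3.3}
$$

*Proof.* Appendix A.

When $v_n\to0$, the marginal posterior is therefore the oracle normal distribution translated by the deterministic vector $\boldsymbol\zeta^\star(v_n)-\boldsymbol\zeta_0$. By (3.1), this displacement is not caused by a selection error.

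### 3.2 Comparison with the MAP estimator

The sparse mode sets the null groups exactly to zero, so it is not displaced. The following variant of Theorem 1 of Bai (2020) confirms this for our wider spikes.

**Proposition 1.** *Under the assumptions of Theorem 1, let $\theta$ be deterministic. With probability tending to one, the posterior density of $(\alpha,\boldsymbol\beta)$ has a local maximum at a point with $\boldsymbol\beta_{S_0^c}=\mathbf 0$ and $\|\boldsymbol\zeta-\widehat{\boldsymbol\zeta}(0)\|\le C/n$.*

*Proof.* Appendix A.

Thus this local MAP estimator is efficient for every $\lambda_0$ allowed by (A4), including the values at which the credible intervals fail.

## 4 Characterization of the credible intervals

### 4.1 Order of the bias

Let $\operatorname{Cov}_I$ and $\operatorname{Var}_I$ refer to the law of $\eta_0$ reweighted in proportion to $I(\eta_0)$. For a function $a$, define its weighted slope by
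$$
\operatorname{sl}(a)=\operatorname{Cov}_I\{a(\eta_0),\eta_0\}/\operatorname{Var}_I(\eta_0).
$$
This is zero for constant $a$ and positive for strictly increasing $a$. Define also
$$
a_1=-\frac{\mu''}{2\mu'},\qquad a_2=-\frac{I\,(2+V'')\,\xi''}{2\xi'}.\tag{4.1}
$$

**Theorem 2 (expansion of the displacement).** *Assume (A1)–(A2) and (B1)–(B2). The expansion*
$$
\boldsymbol\beta^\star(q)=\{1+\operatorname{sl}(a_k)\,q^k\}\,\boldsymbol\beta_{0S_0}+O(q^{k+1}),\qquad q\downarrow0,\tag{4.2}
$$
*always holds with $k=1$. If $a_1$ is constant, it also holds with $k=2$. In Poisson regression it also holds with $k=3$ and $a_3=\mu^2/2$.*

*In the non-Gaussian standard models, the first nonzero term is given by*
$$
\begin{array}{lll}
\text{logistic:}& k=1,& a_1=\mu-\tfrac12,\\[2pt]
\text{negative binomial:}& k=2,& a_2=(r+1)\mu^2/(r+\mu)^2,\\[2pt]
\text{Poisson:}& k=3,& a_3=\mu^2/2,
\end{array}\tag{4.3}
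$$
*and $c_\star:=\operatorname{sl}(a_k)>0$ in each case. In Gaussian regression, $\boldsymbol\beta^\star(q)=\boldsymbol\beta_{0S_0}$.*

*Proof.* Appendix B.

Two separate cancellations explain (4.3). A log link makes $a_1$ constant, so the intercept absorbs the first-order term. A canonical link has $\xi''=0$, which removes the second-order term. Negative binomial regression benefits from the first cancellation, and Poisson regression from both.

Since $c_\star>0$, the shrinkage prior moves the nonzero coefficients *away* from zero in all three models. In Poisson regression, $c_\star=\exp\{2\alpha_0+4\operatorname{Var}(\eta_0)\}$.

**Remark 1.** For a canonical link, $a_1$ is constant exactly when $b'''/b''$ is constant. Solving this equation gives the Gaussian and Poisson families, up to affine transformations of $y$. These are the only canonical GLMs with a constant $a_1$.

### 4.2 Sharp thresholds for coverage

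Fix a coordinate $j$ with $\beta_{0j}\ne0$ and a number $t>0$. Let $\mathrm{CI}_j$ be the equal-tailed credible interval for $\beta_j$ of level $2\Phi(t)-1$. Let $\sigma_j^2$ be the diagonal entry of $\mathbf J_0^{-1}$ that corresponds to $\beta_j$.

**Theorem 3 (coverage of SSGL credible intervals).** *Assume (A1)–(A4).*

*(a) Consider logistic, negative binomial or Poisson regression, with $k$ and $c_\star$ as in Theorem 2. If $\sqrt n\,v_n^k\to\omega\in[0,\infty)$, then*
$$
\mathbb P_0(\beta_{0j}\in\mathrm{CI}_j)\to\Phi(t-\Delta_j)-\Phi(-t-\Delta_j),\qquad \Delta_j=\omega c_\star\beta_{0j}/\sigma_j.\tag{4.4}
$$
*If $\sqrt n\,v_n^k\to\infty$, the coverage tends to zero.*

*(b) In Gaussian regression, if $v_n\to v_\infty$, the coverage tends to $2\Phi(t\sqrt{1+v_\infty})-1$.*

*Consequently, the coverage tends to the nominal level if and only if $v_n=o(n^{-1/(2k)})$ in case (a), and if and only if $v_n\to0$ in case (b).*

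*Proof.* Appendix B.

Substituting $v_n\asymp G/\lambda_0^2$ gives Table 1. The critical order $v_n\asymp n^{-1/(2k)}$ satisfies (A4) whenever $G\gg n^{2-1/k}$. In logistic regression, (4.4) therefore describes the transition for every $G$ allowed by (A1).

**Remark 2.** The calibration $\lambda_0\asymp G^c$, $c>2$, gives nominal coverage in all four models. In contrast, the cross-validation grid of Bai (2020) ends at the largest norm of a group score at the origin, which is $O_p(n)$. For a deterministic $\lambda_0\asymp n$ and $n^{3/2}\ll G\ll n^2$, Theorem 3 gives zero limiting coverage in logistic regression.

**Remark 3.** If $v_n\to0$, the interval has the correct asymptotic length. Recentering it at the local MAP estimator of Proposition 1 therefore restores nominal coverage.

### 4.3 Minimax contraction without coverage

Consider the contraction property that, for some constant $C$,
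$$
\mathbb E_0\Pi\Big(\|\boldsymbol\beta-\boldsymbol\beta_0\|>C\sqrt{s_0\log G/n}\ \Big|\ \mathbf Y\Big)\to0.\tag{4.5}
$$

**Corollary 1 (contraction versus coverage).** *Assume (A1)–(A3) in one of the three models in (4.3).*

*(a) If $\log G=o(n^{1-1/(2k)})$ and (A4) holds, then (4.5) implies nominal limiting coverage.*

*(b) If $\log G\gg n^{1-1/(2k)}$ and $\lambda_0^2\asymp nG/\log G$, then (4.5) holds and $\Pi(\gamma=S_0\mid\mathbf Y)\to1$ in probability. However, the coverage of every nonzero coefficient tends to zero.*

*Proof.* In (a), (3.1) and (4.5) force $v_n=O(\log G/n)=o(n^{-1/(2k)})$, and Theorem 3 applies.

In (b), $v_n\asymp\log G/n\to0$ and $G\gg n^2$, so (A4) holds. Since $\|\boldsymbol\zeta^\star(v_n)-\boldsymbol\zeta_0\|=O(v_n)$ and $nv_n\to\infty$, Theorem 1 gives (4.5) and selection consistency. Since $\sqrt n\,v_n^k\to\infty$, Theorem 3 gives zero limiting coverage. $\square$

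**Remark 4.** These results are pointwise in the true parameter and concern deterministic $\lambda_0$. We do not treat growing $s_0$, non-Gaussian designs, or spikes too wide for (A4).

## Appendix A. Proofs for Section 3

We compare the likelihood, integrated over the spike, with its average over the null covariates. This is the second moment method familiar from spin glass theory (Talagrand, 2011). The averaged likelihood is then handled as in a misspecified BvM theorem (Kleijn and van der Vaart, 2012).

Write $\boldsymbol\delta=\boldsymbol\beta_{S_0^c}$. By (A2),
$$
\mathbf x_{iS_0^c}=\mathbf A^\top\mathbf z_i+\mathbf w_i,\qquad \mathbf w_i\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma),
$$
where $\|\mathbf A\|\le K^2$ and the Schur complement $\boldsymbol\Gamma$ has eigenvalues in $[1/K,K]$. Under $\mathbb P_0$, the $\mathbf w_i$ are independent of $\mathcal D=\{(\mathbf z_i,y_i)\}_{i\le n}$. Put
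$$
\boldsymbol\phi=\boldsymbol\zeta+\mathbf A\boldsymbol\delta,\qquad q=\boldsymbol\delta^\top\boldsymbol\Gamma\boldsymbol\delta.
$$
The likelihood is $L(\boldsymbol\phi,\boldsymbol\delta)=\prod_i f(y_i\mid\mathbf z_i^\top\boldsymbol\phi+\mathbf w_i^\top\boldsymbol\delta)$. With $\mathbb E_W=\mathbb E_0(\cdot\mid\mathcal D)$, we have
$$
\mathbb E_WL(\boldsymbol\phi,\boldsymbol\delta)=e^{\bar\ell_n(\boldsymbol\phi,q)}.\tag{A.1}
$$

### A.1 The mixed likelihood

**Lemma A1 (envelopes).** *For $a\in\{1,2\}$, let $F_a(y,\eta,q)=\mathbb E f(y\mid\eta+\sqrt q\,\varepsilon)^a$. Under (B1), $\log F_a$ is smooth in $(\eta,q)\in\mathbb R\times[0,1]$. It and each of its partial derivatives are bounded in absolute value by an expression of the form $C(1+|y|)^Ce^{C|\eta|}$.*

*Proof.* By (B1), $|\partial_\eta^jf^a|\le Cf^a(1+|y|+|\ell|)^j$. This is bounded in $\eta$, because $f=e^{-|\ell|}$. Hence $F_a$ is smooth up to $q=0$ and satisfies $\partial_qF_a=\frac12\partial_\eta^2F_a$.

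Each derivative of $\log F_a$ is therefore a polynomial in the ratios $\partial_\eta^jF_a/F_a$. Such a ratio is bounded by $C\widetilde{\mathbb E}(1+|y|+|\ell|)^j$, where $\ell$ is evaluated at $\eta+\sqrt q\,\varepsilon$ and the law of $\varepsilon$ is tilted by $f^a/F_a$.

Under the tilted law, $|\ell|>u$ has probability at most $e^{-au}/F_a$. Thus $\widetilde{\mathbb E}|\ell|^j\le C(1+|\log F_a|)^j$. Finally, Jensen's inequality gives
$$
0\le-\log F_a\le a\,\mathbb E|\ell(y,\eta+\sqrt q\,\varepsilon)|\le C(1+y^2)e^{C|\eta|}.\qquad\square
$$

Since $\mathbf z$ is Gaussian, the derivatives of $\log F_a(y,\mathbf z^\top\boldsymbol\phi,q)$ have envelopes with all moments when $\boldsymbol\phi$ is bounded. So $M$ is smooth, and $n^{-1}\bar\ell_n$ and its derivatives obey the uniform law of large numbers on compact sets.

We now fix the constants. Since $\int\partial_\eta^jf\,dy=0$ for $j\ge1$, we have $\nabla M(\boldsymbol\zeta_0,0)=\mathbf 0$, and $-\nabla^2M(\boldsymbol\zeta_0,0)$ is the Fisher information in (B2). Let $\beta_{\min}=\min_{g\in S_0}\|\boldsymbol\beta_{0g}\|$. Choose $\epsilon\le1$ such that $(1+K^{5/2})\epsilon\le\beta_{\min}/2$ and $M$ is strongly concave on
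$$
U=\{(\boldsymbol\phi,q):\|\boldsymbol\phi-\boldsymbol\zeta_0\|\le\epsilon,\ 0\le q\le\epsilon^2\}.
$$
The ball in Section 2.2 has radius $\epsilon$.

As in Schwartz (1965), (B2) provides tests. Some weak neighborhood of $P_{\boldsymbol\zeta_0,0}$, defined by finitely many bounded continuous functions, excludes every $P_{\boldsymbol\phi,q}$ with $(\boldsymbol\phi,q)\notin U$. Hoeffding's inequality for the sample means of these functions gives tests $\varphi_n(\mathcal D)\in\{0,1\}$ and a constant $c_1>0$ with
$$
\mathbb E_0\varphi_n\to0,\qquad \sup_{(\boldsymbol\phi,q)\notin U}P_{\boldsymbol\phi,q}^n(\varphi_n=0)\le e^{-c_1n}.\tag{A.2}
$$

Let $C_1=1+\sup_U|\partial_qM|$. By the implicit function theorem, $\boldsymbol\zeta^\star(q)$ is a smooth curve of stationary points for small $q$. Take $\bar v\le\min\{\epsilon^2/2,\ c_1/(2C_1)\}$ small enough that this holds on $[0,\bar v]$, with $\|\boldsymbol\zeta^\star(q)-\boldsymbol\zeta_0\|\le\epsilon/2$.

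From now on write $v=v_n$, $\widehat{\boldsymbol\zeta}=\widehat{\boldsymbol\zeta}(v)$, $\mathbf J=\mathbf J(v)$ and $\widehat\ell=\bar\ell_n(\widehat{\boldsymbol\zeta},v)$.

**Lemma A2 (local behavior).** *The assertions about $\widehat{\boldsymbol\zeta}$ in Theorem 1 hold. There is a $\mathcal D$-measurable $B_n=O_p(1)$ such that, with probability tending to one, for all $(\boldsymbol\phi,q)\in U$,*
$$
\bar\ell_n(\boldsymbol\phi,q)-\widehat\ell\le B_n+Cn(v-q)_+-cn\{\|\boldsymbol\phi-\widehat{\boldsymbol\zeta}\|^2+(q-v)^2\},\tag{A.3}
$$
$$
\widehat\ell\ge\bar\ell_n(\boldsymbol\zeta_0,0)-C_1nv,\tag{A.4}
$$
$$
\chi_n(\boldsymbol\phi,q):=\sum_{i=1}^n\log\frac{F_2}{F_1^2}(y_i,\mathbf z_i^\top\boldsymbol\phi,q)\le Cnq.\tag{A.5}
$$
*For any $e_n\to0$, uniformly over bounded $\mathbf u$ and over $q\ge0$ with $n|q-v|\le e_n$,*
$$
\bar\ell_n(\widehat{\boldsymbol\zeta}+\mathbf u/\sqrt n,q)-\widehat\ell=-\tfrac12\mathbf u^\top\mathbf J\mathbf u+o_p(1).\tag{A.6}
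$$

*Proof.* With probability tending to one, $-\nabla^2\bar\ell_n\succeq4cn\mathbf I$ and $|\partial_q\bar\ell_n|\le C_1n$ on $U$. The second bound gives (A.4).

By Chebyshev's inequality, $\nabla\bar\ell_n=n\nabla M+O_p(\sqrt n)$ at the deterministic point $(\boldsymbol\zeta^\star(v),v)$, where $\nabla_{\boldsymbol\phi}M=\mathbf 0$. Strong concavity puts $\widehat{\boldsymbol\zeta}$ within $O_p(n^{-1/2})$ of $\boldsymbol\zeta^\star(v)$, and hence in the interior of the ball. Taylor expansion gives (A.6) and
$$
\widehat{\boldsymbol\zeta}=\boldsymbol\zeta^\star(v)+(n\mathbf J)^{-1}\nabla_{\boldsymbol\phi}\bar\ell_n(\boldsymbol\zeta^\star(v),v)+o_p(n^{-1/2}).\tag{A.7}
$$
The same expansion holds with $v=0$. The scores in the two expansions are centered, and their difference has variance $O(nv^2)$. This proves (3.3).

Concavity of $M$ and $\nabla M(\boldsymbol\zeta_0,0)=\mathbf 0$ imply
$$
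v\,\partial_qM(\boldsymbol\zeta^\star(v),v)=\big\langle\nabla M(\boldsymbol\zeta^\star(v),v),\,(\boldsymbol\zeta^\star(v)-\boldsymbol\zeta_0,v)\big\rangle\le0.
$$
Thus $D_n=\partial_q\bar\ell_n(\widehat{\boldsymbol\zeta},v)$ satisfies $(D_n)_+=O_p(\sqrt n)$ and $|D_n|\le C_1n$. Consequently,
$$
D_n(q-v)\le\frac{(D_n)_+^2}{4cn}+cn(q-v)^2+C_1n(v-q)_+.
$$
A second-order expansion at $(\widehat{\boldsymbol\zeta},v)$ now gives (A.3).

Finally, $\chi_n(\boldsymbol\phi,0)=0$. By Lemma A1, $\sup_U|\partial_q\chi_n|\le Cn$ with probability tending to one. This proves (A.5). $\square$

### A.2 The prior

Let $\pi(\gamma)$ be the prior mass of $\gamma$, and let $\Pi_\gamma,\mathbb E_\gamma$ refer to the prior given $\gamma$. Assumption (A3) implies
$$
\pi(S_0)\ge G^{-C},\qquad \sum_{\gamma\supseteq S_0}\pi(\gamma)\le C\pi(S_0).\tag{A.8}
$$
For deterministic $\theta$ this is immediate. For $\theta\sim\mathrm{Beta}(1,G^\nu)$, the sum equals $\mathbb E\theta^{s_0}\le s_0!\,G^{-\nu s_0}$. Integrating over $G^{-\nu}/2\le\theta\le G^{-\nu}$ gives $\pi(S_0)\ge cG^{-\nu s_0}$.

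Since $\lambda_0\asymp\sqrt{G/v}$, (A4) implies $\lambda_0\ge c\sqrt G$ and
$$
\kappa_n:=\frac{n\sqrt v}{\lambda_0}+\frac{\sqrt n}{\lambda_0}+\frac1{\lambda_0\sqrt v}\to0.\tag{A.9}
$$
Define
$$
T=\lambda_0\big(|\sqrt q-\sqrt v|+\|\mathbf A\boldsymbol\delta\|\big),\qquad \mathcal T=\{\boldsymbol\delta:T\le\kappa_n^{-1/2}\}.
$$
Uniformly on $\mathcal T$,
$$
n|q-v|\to0,\qquad q/v\to1,\qquad \sqrt n\|\mathbf A\boldsymbol\delta\|\to0.\tag{A.10}
$$

**Lemma A3 (concentration of the spike).** *For any fixed $c,C>0$:*

1. *$\Pi_{S_0}(\mathcal T)\to1$;*
2. *$\sup_{\widetilde{\boldsymbol\delta}\in\mathcal T}\mathbb E_{S_0}\exp(Cn|\boldsymbol\delta^\top\boldsymbol\Gamma\widetilde{\boldsymbol\delta}|)\to1$;*
3. *$\sup_{\gamma\supseteq S_0}\mathbb E_\gamma\exp\{Cn(v-q)_+\}\to1$;*
4. *$\sup_{\gamma\supsetneq S_0}\mathbb E_\gamma\exp\{-cn(q-v)^2\}\to0$.*

*Proof.* Every log-concave probability measure on $\mathbb R^m$ satisfies a Poincaré inequality (Bobkov, 1999). A product measure satisfies it with the largest constant of its factors, and the inequality implies exponential concentration (Ledoux, 2001). Since $m_g\le K$, every 1-Lipschitz function $F$ of $\boldsymbol\delta$ therefore satisfies
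$$
\Pi_{S_0}(\lambda_0|F-\mathbb E_{S_0}F|>u)\le Ce^{-cu}.\tag{A.11}
$$

The matrix $\boldsymbol\Sigma_{S_0^cS_0^c}-\boldsymbol\Gamma$ has rank less than $d$ and norm at most $K$. Hence $\mathbb E_{S_0}q=v+O(\lambda_0^{-2})$. The function $\sqrt q$ is $\sqrt K$-Lipschitz, so its variance is $O(\lambda_0^{-2})$. It follows that $\mathbb E_{S_0}\sqrt q=\sqrt v+O(\lambda_0^{-1})$. The $d$ coordinates of $\mathbf A\boldsymbol\delta$ are centered and Lipschitz. Thus $\Pi_{S_0}(T>u)\le Ce^{-cu}$, which proves part 1.

For $\widetilde{\boldsymbol\delta}\in\mathcal T$, the function $n\boldsymbol\delta^\top\boldsymbol\Gamma\widetilde{\boldsymbol\delta}$ is centered and has Lipschitz constant $O(n\sqrt v)=o(\lambda_0)$. Part 2 follows from (A.11).

Since $n(v-q)_+\le2\kappa_nT$, part 3 holds for $\gamma=S_0$. Now condition on the $\chi^2$ mixing variables of Section 2.1. Then $q$ is a weighted sum of independent $\chi_1^2$ variables, whose weights are the eigenvalues of $\boldsymbol\Gamma^{1/2}\operatorname{Cov}(\boldsymbol\delta)\boldsymbol\Gamma^{1/2}$. These weights cannot decrease when $\lambda_{0g}$ is replaced by $\lambda_1\le\lambda_{0g}$. So $q$ is stochastically larger under any $\gamma\supseteq S_0$, which proves part 3.

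For part 4, take $g\in\gamma\setminus S_0$ and condition on the other groups. In the first coordinate of $\boldsymbol\beta_g$, $q$ is quadratic with leading coefficient at least $1/K$. For $u\le1$, the condition $|q-v|\le u$ thus restricts this coordinate to a set of measure $O(\sqrt u)$. It also restricts the other coordinates to a bounded set. The slab density is bounded, so $\Pi_\gamma(|q-v|\le u)\le C\sqrt u$. Take $u=n^{-1/4}$. $\square$

### A.3 Proof of Theorem 1

Let $N(E)=\int_EL\,d\Pi$ be the unnormalized posterior of $(\gamma,\boldsymbol\zeta,\boldsymbol\delta)$, and let $L_0=L(\boldsymbol\zeta_0,\mathbf 0)$.

Let $\varpi$ be the prior density of $\boldsymbol\zeta$ when $\gamma\supseteq S_0$. Its logarithm is uniformly Lipschitz and is maximal at zero. Hence $\sup\varpi\le C\varpi(\widehat{\boldsymbol\zeta})$, and $\varpi(\widehat{\boldsymbol\zeta})\ge G^{-C}$ by (A3). Define the $\mathcal D$-measurable normalizer
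$$
\mathcal K=\pi(S_0)\,\varpi(\widehat{\boldsymbol\zeta})\,n^{-d/2}e^{\widehat\ell}.
$$
We work on the event of Lemma A2. By (A.4) and (A.8),
$$
\log(L_0/\mathcal K)\le C_1nv+C\log G.\tag{A.12}
$$
Put $\mathbf u=\sqrt n(\boldsymbol\zeta-\widehat{\boldsymbol\zeta})$. For fixed $R>1$, let
$$
E_R=\{\gamma=S_0,\ \boldsymbol\delta\in\mathcal T,\ \|\mathbf u\|\le R\}.
$$

*Step 1 (the main term).* The restriction of $N/\mathcal K$ to $E_R$ has marginal density $\{1+o(1)\}Z(\mathbf u)$ on $\|\mathbf u\|\le R$, where
$$
Z(\mathbf u)=e^{-\widehat\ell}\int_{\mathcal T}L\big(\widehat{\boldsymbol\zeta}+\mathbf u/\sqrt n+\mathbf A\boldsymbol\delta,\boldsymbol\delta\big)\,d\Pi_{S_0}(\boldsymbol\delta).
$$
By (A.1), (A.6), (A.10) and Lemma A3(1), uniformly on $\|\mathbf u\|\le R$,
$$
\mathbb E_WZ(\mathbf u)=e^{-\mathbf u^\top\mathbf J\mathbf u/2}+o_p(1).\tag{A.13}
$$

For the second moment we use Gaussian hypercontractivity (Nelson, 1973). If $\varepsilon,\widetilde\varepsilon$ are jointly normal with standard marginals and correlation $\rho$, then nonnegative functions $F,\widetilde F$ satisfy
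$$
\mathbb EF(\varepsilon)\widetilde F(\widetilde\varepsilon)\le\|F\|_{1+|\rho|}\|\widetilde F\|_{1+|\rho|}.
$$
If $\mathbb EF=1$, Jensen's inequality under the law tilted by $F$ gives $\mathbb EF^{1+|\rho|}\le(\mathbb EF^2)^{|\rho|}$. Since $\mathbb EF^2\ge1$, it follows that $\|F\|_{1+|\rho|}\le(\mathbb EF^2)^{|\rho|}$.

Take $\boldsymbol\delta,\widetilde{\boldsymbol\delta}\in\mathcal T$, with corresponding values $(\boldsymbol\phi,q)$ and $(\widetilde{\boldsymbol\phi},\widetilde q)$. Apply these inequalities to each observation, with $\rho=\boldsymbol\delta^\top\boldsymbol\Gamma\widetilde{\boldsymbol\delta}/\sqrt{q\widetilde q}$. By (A.5) and (A.10),
$$
\frac{\mathbb E_W[L(\boldsymbol\phi,\boldsymbol\delta)L(\widetilde{\boldsymbol\phi},\widetilde{\boldsymbol\delta})]}{e^{\bar\ell_n(\boldsymbol\phi,q)+\bar\ell_n(\widetilde{\boldsymbol\phi},\widetilde q)}}
\le e^{|\rho|\{\chi_n(\boldsymbol\phi,q)+\chi_n(\widetilde{\boldsymbol\phi},\widetilde q)\}}
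\le e^{Cn|\boldsymbol\delta^\top\boldsymbol\Gamma\widetilde{\boldsymbol\delta}|}.
$$
Integrating, and using (A.6) and Lemma A3(2), gives $\mathbb E_WZ(\mathbf u)^2\le e^{-\mathbf u^\top\mathbf J\mathbf u}+o_p(1)$ uniformly. With (A.13) and the conditional Markov inequality, this yields
$$
\int_{\|\mathbf u\|\le R}\big|Z(\mathbf u)-e^{-\mathbf u^\top\mathbf J\mathbf u/2}\big|\,d\mathbf u=o_p(1).\tag{A.14}
$$

*Step 2 (distant parameters).* Under the parameter $(\boldsymbol\zeta,\boldsymbol\delta)$, the law of $\mathcal D$ is $P^n_{\boldsymbol\phi,q}$. Fubini's theorem and (A.2) give
$$
\mathbb E_0\big[(1-\varphi_n)N\{(\boldsymbol\phi,q)\notin U\}/L_0\big]\le e^{-c_1n}.
$$
The right side of (A.12) is at most $c_1n/2+o(n)$. Hence $N\{(\boldsymbol\phi,q)\notin U\}=o_p(\mathcal K)$.

*Step 3 (omitted groups).* If $(\boldsymbol\phi,q)\in U$, then
$$
\|\boldsymbol\zeta-\boldsymbol\zeta_0\|\le(1+K^{5/2})\epsilon\le\beta_{\min}/2.
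$$
If also $\gamma\not\supseteq S_0$, some group in $S_0$ is drawn from the spike and has norm at least $\beta_{\min}/2$. This event has prior probability at most $Ce^{-c\lambda_0}$. Since $\mathbb E_0(L/L_0)=1$, its $N$-mass is $O_p(L_0e^{-c\lambda_0})$.

By (A.9) and $\lambda_0\ge c\sqrt G$, the right side of (A.12) is $o(\lambda_0)$. This mass is therefore $o_p(\mathcal K)$.

*Step 4 (the remaining parameters).* Let $E\subset\{(\boldsymbol\phi,q)\in U,\ \gamma\supseteq S_0\}$ be a set determined by $\mathcal D$. For fixed $\boldsymbol\delta$, change variables from $\boldsymbol\zeta$ to $\boldsymbol\phi$. Then (A.1) and (A.3) give
$$
\frac{\mathbb E_WN(E)}{\mathcal K}\le Ce^{B_n}\sum_{\gamma\supseteq S_0}\frac{\pi(\gamma)}{\pi(S_0)}\,
\mathbb E_\gamma\Big[e^{Cn(v-q)_+-cn(q-v)^2}\int 1_E\,n^{d/2}e^{-cn\|\boldsymbol\phi-\widehat{\boldsymbol\zeta}\|^2}d\boldsymbol\phi\Big].
$$
The inner integral is bounded, and the weights have a bounded sum by (A.8). We separate the factor $e^{Cn(v-q)_+}$ by the Cauchy–Schwarz inequality and Lemma A3(3). Outside $E_R$ there are three cases.

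- If $\gamma\ne S_0$, the contribution is $o_p(1)$ by Lemma A3(4).
- If $\gamma=S_0$ and $\boldsymbol\delta\notin\mathcal T$, it is $o_p(1)$ by Lemma A3(1).
- If $\gamma=S_0$, $\boldsymbol\delta\in\mathcal T$ and $\|\mathbf u\|>R$, then $\sqrt n\|\boldsymbol\phi-\widehat{\boldsymbol\zeta}\|>R/2$ for large $n$. The contribution is at most $Ce^{B_n-cR^2}$.

Let $n\to\infty$ and then $R\to\infty$. Steps 1–4 show that the $\mathbf u$-marginal of $N/\mathcal K$ differs from $e^{-\mathbf u^\top\mathbf J\mathbf u/2}d\mathbf u$ by $o_p(1)$ in total variation. The mass of the latter measure is bounded away from $0$ and $\infty$, so normalizing gives (3.2).

The same steps show that $\{\gamma=S_0,\boldsymbol\delta\in\mathcal T\}$ has posterior probability tending to one. Since $q/K\le\|\boldsymbol\delta\|^2\le Kq$, (A.10) gives (3.1). $\square$

### A.4 Proof of Lemma 1

*Condition (B1).* The bounds on $f$ and $|\ell|$, and the moment condition, are immediate in each model. It remains to bound the derivatives.

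In logistic and negative binomial regression, $|\partial_\eta^j\ell|\le C_j(1+y)$. In Gaussian regression, $|\ell'|\le1+|\ell|$ and $\ell''=-1$. In Poisson regression, the inequality $\ell(y,\eta-\log2)\le0$ gives $e^\eta\le2|\ell(y,\eta)|+2y$, which bounds every derivative.

*Fisher information.* The scores at $(\boldsymbol\zeta_0,0)$ are $\mathbf z\ell'$ and $(\ell'^2+\ell'')/2$. The first is linear in $y$, and the second is quadratic with nonzero leading coefficient. They are linearly independent if $y$ takes at least three values.

In logistic regression, the second score equals $\{\frac12-\mu(\eta_0)\}\ell'$. The factor in braces is bounded and nonconstant, so it is not affine in $\mathbf z$. The scores are again linearly independent.

*Identifiability.* Suppose $P_{\boldsymbol\phi,q}=P_{\boldsymbol\zeta_0,0}$. For fixed $\mathbf z$, the ratio $f_q(y\mid\mathbf z^\top\boldsymbol\phi)/f(y\mid\eta_0)$ is a mixture of exponential functions of $y$. It is strictly convex unless $q=0$ and $\mathbf z^\top\boldsymbol\phi=\eta_0$. A strictly convex function cannot equal one at three points, so $(\boldsymbol\phi,q)=(\boldsymbol\zeta_0,0)$ in the three nonbinary models.

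In logistic regression, let $\Lambda$ be standard logistic, and restrict $\mathbf z$ to a line on which $\eta_0$ varies. Equality of the success probabilities shows that $\Lambda+\sqrt q\,\varepsilon$ has the law of an affine function of $\Lambda$. The characteristic function $\pi s/\sinh(\pi s)$ of $\Lambda$ decays only exponentially. This forces $q=0$, and then $\boldsymbol\phi=\boldsymbol\zeta_0$.

*Escape to infinity.* By continuity and identifiability, it remains to rule out weak convergence to $P_{\boldsymbol\zeta_0,0}$ along an unbounded sequence. Along a subsequence, $(\boldsymbol\phi_j,\sqrt{q_j})$ then diverges and its direction converges to some $(\mathbf e,s)\ne\mathbf 0$. The linear predictor tends almost surely to $\pm\infty$, with the sign of $\mathbf z^\top\mathbf e+s\varepsilon$.

In the nonbinary models, the probability that $1/2<y<3/2$ then tends to zero, contradicting weak convergence. In logistic regression, we would have $\mu(\eta_0)=\mathbb P(\mathbf z^\top\mathbf e+s\varepsilon>0\mid\mathbf z)$. This requires $s>0$ and makes $\Phi^{-1}\circ\mu$ affine, which is false. $\square$

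### A.5 Proof of Proposition 1

We follow the two-step argument of Fan and Lv (2011) and Bai (2020). The radial derivative of the log prior of group $g$ at radius $s$ is $-\{\lambda_1p_g(s)+\lambda_{0g}(1-p_g(s))\}$, where
$$
\frac{1-p_g(s)}{p_g(s)}=\frac{1-\theta}\theta\Big(\frac{\lambda_{0g}}{\lambda_1}\Big)^{m_g}e^{-(\lambda_{0g}-\lambda_1)s}.
$$
Since $\lambda_0\ge c\sqrt G$, this derivative is uniformly bounded for $s\ge\beta_{\min}/2$. At $s=0$ it is at most $-\lambda_{0g}/2$ for large $n$.

Let $\widetilde{\boldsymbol\zeta}$ maximize the log posterior subject to $\boldsymbol\delta=\mathbf 0$ and $\|\boldsymbol\zeta-\boldsymbol\zeta_0\|\le\epsilon$. It depends only on $\mathcal D$. On this set the log prior is uniformly Lipschitz, and the log-likelihood has curvature of order $n$. Hence $\|\widetilde{\boldsymbol\zeta}-\widehat{\boldsymbol\zeta}(0)\|\le C/n$. Writing $\ell_i'=\ell'(y_i,\mathbf z_i^\top\widetilde{\boldsymbol\zeta})$, it follows that $\sum_i\mathbf z_i\ell_i'=O_p(1)$.

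The score for $\boldsymbol\delta$ is $\mathbf A^\top\sum_i\mathbf z_i\ell_i'+\sum_i\mathbf w_i\ell_i'$. Given $\mathcal D$, the second sum is centered Gaussian with coordinate variances $O_p(n)$. The largest group score is therefore $O_p(\sqrt{n\log G})$. This is $o_p(\lambda_0)$, because (A4) gives $\lambda_0^2\gg n\sqrt G$.

By continuity, replacing $\boldsymbol\delta$ by zero cannot decrease the log posterior near $(\widetilde{\boldsymbol\zeta},\mathbf 0)$. That point is therefore a local maximum. $\square$

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 2

We use a small-variance expansion in the manner of Cox (1983) and Chesher (1991). In Steps 1–3, expectations are over $y\sim f(\cdot\mid\eta)$, and expansions in $q$ are Taylor expansions at zero. Lemma A1 justifies taking expectations term by term.

*Step 1 (first order).* We have $\log f_q=\ell+\frac q2f''/f+O(q^2)$. Differentiating $\mathbb E(f''/f)=0$ gives
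$$
\mathbb E\,\partial_\eta(f''/f)=-\mathbb E(\ell'f''/f)=-\xi'\mu''.
$$
Thus
$$
\mathbb E\,\partial_\eta\log f_q(y\mid\eta)=qIa_1+O(q^2).\tag{B.1}
$$

*Step 2 (second order).* Suppose that $a_1$ is constant, and let $g_q=f_q(y\mid\eta+a_1q)$. In the mean parametrization,
$$
\partial_qg_q=(\tfrac12\partial_\eta^2+a_1\partial_\eta)g_q=\mathcal Ag_q,\qquad \mathcal A=\tfrac12\mu'^2\partial_\mu^2.
$$
So $g_q/f=1+qD_1+q^2D_2+\cdots$, where $D_j=\mathcal A^jf/(j!f)$.

Each $D_j$ is a combination of the functions $\partial_\mu^if/f$ with $i\ge2$, all of which are orthogonal to $1$ and $y$. Differentiating $\mathbb ED_j=0$ therefore gives $\mathbb E\,\partial_\mu D_j=0$. Expanding the logarithm, we obtain
$$
\frac{\mathbb E\,\partial_\eta\log g_q}{\mu'}
=-q^2\,\mathbb E[D_1\partial_\mu D_1]
+q^3\,\mathbb E[D_1^2\partial_\mu D_1-D_1\partial_\mu D_2-D_2\partial_\mu D_1]+O(q^4).\tag{B.2}
$$

Direct differentiation gives $D_1=\frac12\xi'^2Q$, where
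$$
Q=(y-\mu)^2-V'\cdot(y-\mu)-V,\qquad \partial_\mu Q=-(2+V'')(y-\mu).
$$
The third and fourth cumulants of $y$ are $VV'$ and $V(V'^2+VV'')$. Hence $\mathbb E[Q\,\partial_\mu Q]=0$ and $\mathbb EQ^2=V^2(2+V'')$. It follows that
$$
\mathbb E\,\partial_\eta\log g_q=-\tfrac12q^2\xi'^3\xi''V^2(2+V'')+O(q^3)=q^2Ia_2+O(q^3).\tag{B.3}
$$

*Step 3 (third order in Poisson regression).* Here $a_1=-\frac12$, $a_2=0$ and $\mathcal A=\frac12\mu^2\partial_\mu^2$. The functions $H_j=\mu^j\partial_\mu^jf/f$ are the Charlier polynomials, with generating function
$$
\sum_{j\ge0}H_j\,s^j/j!=(1+s)^ye^{-\mu s}.
$$
Thus $\partial_\mu H_j=-jH_{j-1}$. Moreover,
$$
\mathbb E\prod_{i=1}^3(1+s_i)^ye^{-\mu s_i}=\exp\{\mu(s_1s_2+s_1s_3+s_2s_3+s_1s_2s_3)\}.
$$
Comparing coefficients shows that the $H_j$ are orthogonal, $\mathbb EH_2^2=2\mu^2$, and $\mathbb E[H_1H_2^2]=4\mu^2$. Applying $\mathcal A$ once and twice gives
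$$
D_1=\tfrac12H_2,\qquad D_2=\tfrac18(2H_2+4H_3+H_4),
$$
$$
\partial_\mu D_1=-H_1,\qquad \partial_\mu D_2=-\tfrac12(H_1+3H_2+H_3).
$$
The coefficient of $q^3$ in (B.2) is therefore $-\mu^2+\frac32\mu^2-0=\frac12\mu^2$. Since $I=\mu'=\mu$,
$$
\mathbb E\,\partial_\eta\log g_q=q^3Ia_3+O(q^4).\tag{B.4}
$$

*Step 4 (from the score to the coefficients).* For $k=1$, put $\boldsymbol\phi_q=\boldsymbol\zeta_0$. For $k\ge2$, put $\boldsymbol\phi_q=(\alpha_0+a_1q,\boldsymbol\beta_{0S_0})$. By (B.1), (B.3) or (B.4), and the smoothness of $M$,
$$
\nabla_{\boldsymbol\phi}M(\boldsymbol\phi_q,q)=q^k\,\mathbb E_0[\mathbf zI(\eta_0)a_k(\eta_0)]+O(q^{k+1}).
$$
The gradient vanishes at $\boldsymbol\zeta^\star(q)$. On the segment between the two points, the Hessian is $-\mathbf J_0+O(q)$. Therefore
$$
\boldsymbol\zeta^\star(q)=\boldsymbol\phi_q+q^k\,\mathbf J_0^{-1}\mathbb E_0[\mathbf zI(\eta_0)a_k(\eta_0)]+O(q^{k+1}).
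$$
The vector multiplying $q^k$ is the coefficient of the $I$-weighted regression of $a_k(\eta_0)$ on $\mathbf z$.

As in Li and Duan (1989), we now use that $\mathbb E_0(\mathbf z\mid\eta_0)$ is affine in $\eta_0$. The residual from the weighted regression of $a_k(\eta_0)$ on $(1,\eta_0)$ is then also orthogonal to $\mathbf z$ under these weights. So the two regressions coincide, and the slope vector is $\operatorname{sl}(a_k)\boldsymbol\beta_{0S_0}$. This proves (4.2).

*Step 5 (the standard models).* In logistic regression, $\mu''=\mu'(1-2\mu)$. In negative binomial regression, $a_1=-\frac12$ and
$$
I=\frac{r\mu}{r+\mu},\qquad V''=\frac2r,\qquad \frac{\xi''}{\xi'}=-\frac{\mu}{r+\mu}.
$$
These formulas and Step 3 give (4.3). Each of the three functions is strictly increasing in $\eta$, and $\eta_0$ is nondegenerate. Hence $c_\star>0$.

In Poisson regression, the reweighted law of $\eta_0$ is $\mathcal N(\alpha_0+\sigma^2,\sigma^2)$, where $\sigma^2=\operatorname{Var}(\eta_0)$. Gaussian integration by parts gives $c_\star=e^{2\alpha_0+4\sigma^2}$.

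In Gaussian regression, $f_q(\cdot\mid\eta)$ is the $\mathcal N(\eta,1+q)$ density, so $\boldsymbol\zeta^\star(q)=\boldsymbol\zeta_0$. $\square$

### B.2 Proof of Theorem 3

By Lemma 1, Theorem 1 applies. The eigenvalues of $\mathbf J(v_n)$ are bounded away from $0$ and $\infty$. Hence (3.2) shows that the endpoints of $\mathrm{CI}_j$ are
$$
\widehat\beta_j(v_n)\pm t\,\{(\mathbf J(v_n)^{-1})_{jj}/n\}^{1/2}+o_p(n^{-1/2}),\tag{B.5}
$$
where $\widehat\beta_j(v_n)$ is the corresponding coordinate of $\widehat{\boldsymbol\zeta}(v_n)$. Expansion (A.7) at $v=0$ shows that $\sqrt n\{\widehat\beta_j(0)-\beta_{0j}\}$ converges in law to $\mathcal N(0,\sigma_j^2)$.

*(a)* If $\sqrt n\,v_n^k\to\omega<\infty$, then $v_n\to0$ and $\mathbf J(v_n)\to\mathbf J_0$. By (3.3) and (4.2), $\sqrt n\{\widehat\beta_j(v_n)-\beta_{0j}\}/\sigma_j$ converges in law to $\mathcal N(\Delta_j,1)$. With (B.5), this proves (4.4).

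By (4.2), we may choose $\bar v$ so that
$$
\beta_j^\star(q)/\beta_{0j}\ge1+c_\star q^k/2,\qquad 0\le q\le\bar v,
$$
for each of the finitely many nonzero coordinates. The interval lies within $O_p(n^{-1/2})$ of $\beta_j^\star(v_n)$. If $\sqrt n\,v_n^k\to\infty$, it therefore misses $\beta_{0j}$ with probability tending to one.

*(b)* In Gaussian regression, $\widehat{\boldsymbol\zeta}(q)=\widehat{\boldsymbol\zeta}(0)$ and $\mathbf J(q)=\mathbf J_0/(1+q)$. The claim follows from (B.5).

Finally, the limit in (4.4) is strictly below the nominal level when $\omega>0$, and the limit in (b) is strictly above it when $v_\infty>0$. Every subsequence has a further subsequence along which $\sqrt n\,v_n^k$ in (a), or $v_n$ in (b), converges in $[0,\infty]$. This proves both equivalences. $\square$
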